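# Coded Distributed Computing with Locally Known Data Placement: The Cost of Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing schemes for a pre-set data placement assume that every node knows the whole placement. Wang and Wu point out that this costs $KN$ bits for $K$ nodes and $N$ files, and that it may violate privacy. We study how much of this cost is unavoidable. Suppose that each node stores each file independently with probability $p$ and knows only its own files, that the output functions are divided equally among the nodes, and that $N$ is large. Let $r=Kp$, and let each file produce $b$ bits of intermediate values. When $p\to0$ and $r\to\infty$, the minimum total communication is $(1+o(1))\min_{0<x\le r}\{x\log(1/p)+b/x\}$ bits per file. In the same regime, for long intermediate values, we determine the asymptotically optimal tradeoff between the load and the information about the placement that is disclosed to an observer who knows the data. For fixed $p$ and $b=o(K^2)$, we determine the total communication within an asymptotic factor $2/\sqrt\pi<1.13$. With fixed $p$ and $b=\Theta(K)$ it is $\Theta(\sqrt K)$ bits per file, whereas announcing the placement costs $\Theta(K)$ and the lower bound of Yu *et al.* is $O(1)$. The converses hold for interactive and nonlinear protocols.

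## I. Introduction

In a MapReduce-type system, nodes map their files to intermediate values (IVs), exchange IVs in a Shuffle phase, and then compute Reduce functions. Li *et al.* [2] showed that if every file is mapped by $r$ suitably chosen nodes, coded multicasting divides the communication load by $r$. This technique is called coded distributed computing (CDC). A comparable gain is available when nodes choose their files independently at random [3], [4].

Wang and Wu [1] studied systems whose data placement and Reduce function assignment are pre-set. They proposed One-shot and Few-shot Coded Transmission (OSCT and FSCT), and gave conditions under which these schemes meet the lower bound of Yu *et al.* [5]. That bound is extended to other data exchange problems in [6]. Recent work considers arbitrary data assignments for linearly separable computation [7] and dynamic reassignment of files and functions [8]. In all these works the code is designed with the placement in hand.

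When nodes fetch their data independently, however, no node knows what the others hold. In [1, Sec. VII-B] this is handled by an initialization of $KN$ bits, and the resulting loss of privacy is left for future research. The initialization can be the dominant cost. With a fixed storage fraction, a fixed IV length and one function per node, the coded shuffle uses $O(1)$ bits per file, while the initialization uses $K$. We therefore ask how much must be disclosed about the placement to obtain a given coding gain, and how much gain remains when all bits are counted.

### A. Main Contributions

We assume throughout that nodes store files independently at random.

- We prove a converse for arbitrary storage probabilities and arbitrary Reduce function assignments (Theorem 1). It evaluates a bound of the type in [5] on a *virtual placement*, in which undisclosed storage is made to overlap across the nodes.
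- For equal storage probabilities and an equal, disjoint division of the functions, we propose *Partial-Disclosure Coded Transmission* (PDCT). It announces at most $g$ holders of each file, for a chosen $g$ (Theorem 2).
- For these systems, with many files, the bounds match asymptotically when $p\to0$ and $r\to\infty$. Each unit of coding gain then costs $\log(1/p)$ disclosed bits per file. For fixed $p$, in the ranges stated in Theorems 3 and 4, the bounds are within a factor $4/\pi$ for the load and $2/\sqrt\pi$ for the total communication.
- The lower bounds on total communication hold even if a master knows all the data and the whole placement for free, and a vanishing fraction of bits may be decoded incorrectly. The cost therefore remains when only the receivers lack knowledge of the placement.

### B. Comparison with Blind Index Coding and Private Computing

The closest earlier model is blind index coding, introduced by Kao, Maddah-Ali and Avestimehr [9]. There the sender knows only the statistics of the side information. Vahid *et al.* [10] study two-user erasure channels in which the sender knows the cached positions of neither, one or both receivers. In these works the sender's knowledge is fixed by the model. Here the protocol chooses what to disclose and pays for it. Private CDC schemes [11], [12] hide the functions assigned to the nodes, whereas we measure leakage about the stored files. We know of no earlier converse that trades placement information against coding gain.

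Several of our tools are standard. Changing the joint law of the receivers while keeping their marginals is familiar from broadcast channels [13]. Sequential coupling combined with the chain rule for divergence goes back to Marton [14]. We also use the acyclic bound of index coding [15], [16], the induction over node subsets from [2], [5], an inequality for interactive communication in the style of [17], and a change of measure in the style of [18]. PDCT combines channel simulation by a shared random list [19] with the multicast step of [2]. The new step is to apply the coupling to the posterior laws of the nodes' storage.

Section II gives the model and Section III an example. Section IV states the results. Sections V and VI prove the converse and describe PDCT. Sections VII and VIII contain discussions and the conclusion. The asymptotic evaluations are in the appendices.

**Notations:** $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The binary entropy function is $h$. Divergence is written $\mathrm{KL}$, and $\mathrm{kl}(x\|y)$ is the divergence between Bernoulli laws with means $x$ and $y$. The indicator of an event is $\mathbb 1(\cdot)$.

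## II. Problem Formulation

### A. System Model and Definitions

There are $K\ge2$ nodes, $N$ files and $Q$ output functions. File $n$ produces the IVs $v_{1,n},\dots,v_{Q,n}$. All IVs are independent uniform $V$-bit strings, and $\mathbf v$ denotes their collection. One file thus produces $b=QV$ bits.

Node $k$ computes the functions in a publicly known set $\mathcal W_k\subseteq[Q]$, and these sets cover $[Q]$. Put
$$\mathcal P_q=\{k:q\in\mathcal W_k\},\qquad \mathbf v_k=(v_{q,n}:q\in\mathcal W_k,\ n\in[N]).$$

Node $k$ stores each file with probability $m_k\in(0,1]$, independently over nodes and files and independently of $\mathbf v$. Let $\mathcal M_k$ be its set of files and $\mathcal M=(\mathcal M_1,\dots,\mathcal M_K)$. The expected computation load is $r=\sum_km_k$. After the Map phase, Node $k$ knows only
$$Z_k=\big(\mathcal M_k,\ (v_{q,n}:q\in[Q],\ n\in\mathcal M_k)\big).$$
The computation concerns the set $\mathcal U=\bigcup_k\mathcal M_k$ of files that someone stores. A file lies outside $\mathcal U$ with probability $\varepsilon_0=\prod_k(1-m_k)\le e^{-r}$.

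**Definition 1 (Protocol).** The nodes share a public random string $R$, independent of $(\mathcal M,\mathbf v)$, and broadcast bits one at a time. The string $R$ and the previous bits determine whether the protocol stops and, if not, which node speaks. The speaker may also use its own $Z_k$ and private randomness. Let $\Pi$ be the transcript. With probability one, each Node $k$ must recover from $(R,\Pi,Z_k)$ the set $\mathcal U$ and all $v_{q,n}$ with $q\in\mathcal W_k$ and $n\in\mathcal U$.

A protocol is thus correct for every possible placement. The distribution is used only to measure its cost.

**Definition 2 (Cost, load and disclosure).** These are, respectively,
$$C=\frac{\mathbb E|\Pi|}{N},\qquad L=\frac Cb,\qquad D=\frac1N I(\mathcal M;\Pi\mid\mathbf v,R).$$

The disclosure $D$ is the leakage per file to an observer who knows the data, such as the server from which the files were fetched. It also bounds the overhead from below. If $\Pi$ consists of control bits, together with data bits that are determined by the control bits, $\mathbf v$ and $R$, then the expected number of control bits is at least $ND$.

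**Definition 3 (Assisted protocol).** In an *$\varepsilon$-assisted protocol*, a master who sees $(R,\mathcal M,\mathbf v)$ broadcasts a string $\Pi$ from a prefix-free set that may depend on $R$. The only requirement is
$$H(\mathbf v_k\mid R,\Pi,Z_k)\le\varepsilon|\mathcal W_k|NV\quad\text{for all }k.$$

Definition 2 applies to assisted protocols as well. Every protocol is $\varepsilon_0$-assisted. By Fano's inequality, a scheme in which each node has average bit error probability at most $P_e\le1/2$ is $h(P_e)$-assisted. In all cases
$$NC\ge H(\Pi\mid R)\ge I(\Pi;\mathbf v\mid R)+ND. \tag{1}$$

**Definition 4 (Uniform system).** A system is *uniform* if $m_k=p\in(0,1)$ for all $k$, and the sets $\mathcal W_k$ are disjoint and of size $Q/K$. Then $r=Kp$ and $b\ge K$. We write $\lambda=\log(1/p)$.

**Definition 5 (Optimal cost and load).** $C^*$ is the infimum of $C$ over all $N$ and all protocols. $L^*(D)$ is the lower limit, as $V\to\infty$, of the infimum of $L$ over all $N$ and all protocols with disclosure at most $D$.

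## III. A Toy Example

Consider a uniform system with $K=Q=4096$, $V=16$, $p=1/2$ and very large $N$. Here $b=65536$, and uncoded shuffling sends about $32768$ bits per file. The bound of [5] is about 16 bits per file, but announcing the placement takes 4096.

Instead, let the nodes say in turn whether they hold a given file, and stop after $g=128$ positive answers. This takes about 256 bits per file. Multicast groups are then formed from the announced holders only. Each node still uses its unannounced files to halve its own demand. The data take about $b/(2g)=256$ bits per file, so the total is about 512.

The following observation suggests why unannounced files give no multicast gain. A node's decoder sees only the transcript and that node's storage. It therefore still works if we change the joint law of the nodes' storage and preserve each node's law given the transcript and the data. For each file, toss one common coin for all the nodes that did not answer. With probability $1/2$ the file now has only its $g$ announced holders. On this virtual placement, the expression in [5] is about $\frac b2(\frac1g-\frac1K)=248$ bits per file.

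A general protocol may reveal parities or noisy information about the placement, and may mix them with data. Section V constructs a virtual placement for every such protocol.

## IV. Main Results

We first recall the bound for a placement that is known for free.

**Lemma 1 ([5, Lemma 1]).** Fix a placement known to all nodes. If $n_{t,d}$ IVs are available at exactly $t$ nodes and are required by exactly $d$ other nodes, then the load is at least
$$\frac1{QN}\sum_{t,d\ge1}n_{t,d}\,\frac{d}{t+d-1}.$$

### A. Lower Bound

**Theorem 1.** For every $N$ and every $\varepsilon$-assisted protocol with cost $C$ and disclosure $D$, there is a random vector $(a_1,\dots,a_K)\in[0,1]^K$ with
$$\mathbb Ea_k=m_k,\qquad \sum_k\mathbb E\,\mathrm{kl}(a_k\|m_k)\le D \tag{2}$$
for which the following holds. Let $\xi$ be uniform on $[0,1)$ and independent of this vector. Put
$$\mathcal T=\{k:a_k>\xi\},\qquad t=|\mathcal T|,\qquad d_q=|\mathcal P_q\setminus\mathcal T|.$$

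(a) For every real $\sigma\ge1$,
$$C\ge D+V\,\mathbb E\sum_{q=1}^Q\frac{d_q}{t+d_q-1+\sigma}-\frac1\sigma\sum_{k=1}^K\Big(h\big(\mathbb E|a_k-m_k|\big)+\varepsilon|\mathcal W_k|V\Big).$$

(b) If it is a protocol in the sense of Definition 1, then also $\Pr(t=0)=\varepsilon_0$ and
$$C\ge V\,\mathbb E\Big[\mathbb 1(t\ge1)\sum_{q:\,d_q\ge1}\frac{d_q}{t+d_q-1}\Big]-K^3.$$

The proof is in Section V.

**Remark 1.** If the transcript reveals the placement, the set $\mathcal T$ constructed in the proof is the true set of holders of a random file. Part (b) then gives the expectation of Lemma 1 as $V\to\infty$. At the other extreme, $D=0$ forces $a_k=m_k$. Suppose, for example, that one node stores everything and reduces nothing, that the others have $m_k=p$, and that each function is reduced once. With $D=0$, part (b) gives $L\ge1-p-K^3/b$. Thus, for long IVs, perfect privacy removes the entire coding gain.

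### B. Partial-Disclosure Coded Transmission (PDCT)

**Theorem 2.** Consider a uniform system. Fix an integer $1\le g\le K-1$ and $\theta\in(0,1]$. Let $\beta=\Pr(\mathrm{Bin}(K,\theta p)<g)$ and
$$D_g=g\log\frac{e^\theta}{p}+\beta\log(K+1),\qquad L_g=\frac{1-p}{g}+\beta .$$
There are protocols with
$$D\le D_g+o(1),\qquad C\le D_g+b\,(L_g+o(1)),$$
where $o(1)\to0$, uniformly in $V$, as $N\to\infty$ through multiples of $K!$.

The proof is in Section VI.

### C. Optimality of PDCT

We consider sequences of uniform systems with $K\to\infty$. Let $\psi$ be the piecewise linear function with $\psi(i)=1/i$ at the positive integers.

**Theorem 3 (Disclosure and load).**

(a) Suppose that $p\to0$ and $r\to\infty$. For every sequence $\gamma$ with $\liminf\gamma>1$,
$$L^*(\gamma\lambda)=(1+o(1))\,\psi(\min\{\gamma,r\}).$$
If $\limsup\gamma<1$, then for large $K$ no protocol has disclosure at most $\gamma\lambda$.

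(b) Suppose that $p$ is fixed, $D\to\infty$ and $D=o(K)$. Then
$$\Big(\frac\pi4-o(1)\Big)\frac{(1-p)\lambda}{D}\le L^*(D)\le(1+o(1))\frac{(1-p)\lambda}{D}.$$

**Remark 2.** The tradeoff of [2] is $\psi(r)-1/K$. Part (a) gives the same curve asymptotically, with the number of stored copies replaced by the number of copies that the disclosure pays for.

**Theorem 4 (Total communication).**

(a) Suppose that $p\to0$ and $r\to\infty$, with $Q$ and $V$ arbitrary. Then $C^*=(1+o(1))\Phi$, where
$$\Phi=\min_{0<x\le r}\Big\{x\lambda+\frac bx\Big\}=\begin{cases}2\sqrt{b\lambda},& b\le r^2\lambda,\\ r\lambda+b/r,& b>r^2\lambda.\end{cases}$$

(b) Suppose that $p$ is fixed and $b=o(K^2)$. Then
$$(\sqrt\pi-o(1))\sqrt{(1-p)\lambda b}\le C^*\le(2+o(1))\sqrt{(1-p)\lambda b}.$$

Both lower bounds also hold for all $\varepsilon$-assisted protocols with $\varepsilon\to0$.

*Proofs of Theorems 3 and 4.* See Appendices A–C.

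### D. Comparison with Previous Works

Table I takes a uniform system with $Q=K$ and with $p$ and $V$ fixed. Announcing the placement requires at least $Kh(p)$ bits per file. Once this initialization is counted, the schemes of [1] can be improved by a factor of order $\sqrt K$. The lower bound of [5] can be raised by a factor of the same order, and the two then meet in order.

**Table I. Bits per file when each node initially knows only its own files**

| Result | Type | Bits per file |
|---|---|---|
| Expectation of Lemma 1 | lower bound | $O(1)$ |
| Full initialization, then OSCT or FSCT [1] | scheme | $\Omega(K)$ |
| Theorem 4(b) | lower bound and scheme | $\Theta(\sqrt K)$ |

## V. Virtual Placement (Proof of Theorem 1)

We may assume $C<\infty$. In this section, all information measures and posterior probabilities are also conditioned on $R$, which we omit from the notation.

### A. Construction

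Let $A_{k,n}=\mathbb 1(n\in\mathcal M_k)$. For $x\in\{0,1\}^{n-1}$, define
$$\alpha_{k,n}(x)=\Pr\big(A_{k,n}=1\mid\Pi,\mathbf v,\ (A_{k,1},\dots,A_{k,n-1})=x\big).$$
Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ have independent uniform entries in $[0,1)$, independent of everything else. For $n=1,\dots,N$, set
$$a_{k,n}=\alpha_{k,n}(A'_{k,1},\dots,A'_{k,n-1}),\qquad A'_{k,n}=\mathbb 1(a_{k,n}>\xi_n).$$
All nodes use the same $\xi_n$. The *virtual placement* $\mathcal M'$ is given by $\mathcal M'_k=\{n:A'_{k,n}=1\}$. Let $Z'_k$ be the corresponding input of Node $k$, and let $\mathcal T_n=\{k:n\in\mathcal M'_k\}$.

For each single $k$, this procedure samples the conditional law of $\mathcal M_k$ given $(\Pi,\mathbf v)$. Therefore
$$(\mathcal M'_k,\Pi,\mathbf v)\ \text{ has the same law as }\ (\mathcal M_k,\Pi,\mathbf v). \tag{3}$$
In particular $\mathbb Ea_{k,n}=m_k$. By (3), the chain rule and the independence of the sets $\mathcal M_k$,
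$$\sum_{k,n}\mathbb E\,\mathrm{kl}(a_{k,n}\|m_k)=\sum_kI(\mathcal M_k;\Pi,\mathbf v)\le I(\mathcal M;\Pi,\mathbf v)=ND.$$
Take $(a_1,\dots,a_K)=(a_{1,n},\dots,a_{K,n})$ with $n$ uniform in $[N]$. This gives (2). Since $\xi_n$ is independent of $(a_{k,n})_{k\in[K]}$, the set $\mathcal T$ in the theorem has the law of $\mathcal T_n$ for uniform $n$.

The bit $A'_{k,n}$ differs from $\mathbb 1(m_k>\xi_n)$ with probability $\mathbb E|a_{k,n}-m_k|$. By concavity of $h$,
$$H(\mathcal M'_k\mid\boldsymbol\xi)\le N\,h\big(\mathbb E|a_k-m_k|\big). \tag{4}$$

### B. Proof of Part (a)

Fix a sequence of distinct nodes $k_1,\dots,k_j$, and let $E=(\mathcal M'_{k_1},\dots,\mathcal M'_{k_j})$. Call $v_{q,n}$ *early* if the sequence meets $\mathcal P_q\cup\mathcal T_n$ and its first member in this set lies in $\mathcal P_q\setminus\mathcal T_n$. The variable $E$ determines which IVs are early. Let $\nu$ be their number, and let $\mathbf w$ list all the other IVs.

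Every early IV belongs to some $\mathbf v_{k_i}$. Moreover, $(E,\mathbf w,\mathbf v_{k_1},\dots,\mathbf v_{k_{i-1}})$ determines $Z'_{k_i}$. Indeed, if $k_i\in\mathcal T_n$ and $v_{q,n}$ is early, then some node before $k_i$ lies in $\mathcal P_q$.

Since $\boldsymbol\xi$ is independent of $(\Pi,\mathbf v)$, the chain rule gives
$$H(\mathbf v\mid\Pi)=H(\mathbf v\mid\Pi,\boldsymbol\xi)\le H(E\mid\boldsymbol\xi)+H(\mathbf w\mid E)+\sum_{i=1}^jH(\mathbf v_{k_i}\mid\Pi,Z'_{k_i}).$$
We have $H(\mathbf w\mid E)\le V(QN-\mathbb E\nu)$. By (3), the $i$-th term of the last sum is at most $\varepsilon|\mathcal W_{k_i}|NV$. Together with (4), this yields
$$I(\Pi;\mathbf v)\ge V\,\mathbb E\nu-N\sum_{i=1}^j\Big(h\big(\mathbb E|a_{k_i}-m_{k_i}|\big)+\varepsilon|\mathcal W_{k_i}|V\Big). \tag{5}$$

Now average (5) over a random sequence. Include each node independently with probability $\omega=1/\sigma$, and order the included nodes uniformly. Let $c=|\mathcal P_q\cup\mathcal T_n|$ and $d=|\mathcal P_q\setminus\mathcal T_n|$. Given $\mathcal T_n$, the IV $v_{q,n}$ is early with probability
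$$\frac dc\big(1-(1-\omega)^c\big)\ge\frac dc\Big(1-\frac{1-\omega}{1+(c-1)\omega}\Big)=\frac d{c-1+\sigma}.$$
Here we used $(1-\omega)^{c-1}(1+(c-1)\omega)\le1$. Substituting the averaged inequality into (1) proves (a). ∎

### C. Proof of Part (b)

*1) Change of measure.* Let $P$ be the law of $(\mathcal M,\mathbf v,\Pi)$ and $P'$ the law of $(\mathcal M',\mathbf v,\Pi)$. Under $P$, the probability of a transcript given the inputs is a product of $K$ factors, and the $k$-th factor depends on the inputs only through $Z_k$. Hence the sets $\mathcal M_k$ are independent given $(\Pi,\mathbf v)$. By (3),
$$\mathrm{KL}(P'\|P)=\sum_kH(\mathcal M_k\mid\Pi,\mathbf v)-H(\mathcal M'\mid\Pi,\mathbf v)\le KN.$$

In particular, events of probability one under $P$ have probability one under $P'$. All decoders are therefore correct for the virtual placement. Node 1 computes $\bigcup_k\mathcal M'_k$ from $(\Pi,Z'_1)$, so by (3) this union has the law of $\mathcal U$. This proves $\Pr(t=0)=\varepsilon_0$.

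Let $\Pi_i$ be the $i$-th bit of the transcript, padded with blanks after the protocol stops. Put $\Delta_0=QNV-H(\mathbf v\mid\mathcal M')$. For $i\ge1$, let $\Delta_i$ be the conditional divergence between the laws of $\Pi_i$ under $P'$ and $P$, given the placement, the IVs and $\Pi_{<i}$. The chain rule gives
$$\Delta_0+\sum_{i\ge1}\Delta_i\le KN. \tag{6}$$

*2) Two inequalities.* When $\mathcal T_n\neq\emptyset$, call $\mathcal P_q\cup\mathcal T_n$ the *cluster* of $v_{q,n}$. Other IVs have no cluster. For $\mathcal S\subseteq[K]$, let $Y_{\mathcal S}$ consist of $\mathcal M'$ and all IVs that have a cluster not contained in $\mathcal S$. It determines $Z'_j$ for every $j\notin\mathcal S$. Define
$$F(\mathcal S)=I(\Pi;\mathbf v\mid Y_{\mathcal S}).$$

Fix $\mathcal S$ of size $s\ge2$. We claim that
$$\sum_{k\in\mathcal S}I(\Pi;\mathbf v\mid Y_{\mathcal S},Z'_k)\le(s-1)F(\mathcal S)+\sum_{i\ge1}\Delta_i. \tag{7}$$
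Expand each mutual information over the bits $\Pi_i$. Fix a value of $\Pi_{<i}$, which fixes the speaker. Since $Z'_k$ is a function of $(Y_{\mathcal S},\mathbf v)$, each of the $s$ terms on the left is at most the corresponding term of $F(\mathcal S)$.

For at least one $k\in\mathcal S$, the pair $(Y_{\mathcal S},Z'_k)$ determines the speaker's input. For this $k$, the protocol's rule for $\Pi_i$ depends only on the conditioning variables. A conditional mutual information is at most the conditional divergence from any such rule. Hence this term is at most the corresponding term of $\Delta_i$. Summing proves (7).

Next, let $\mathbf u_k$ list the IVs whose cluster is contained in $\mathcal S$ and for which $k\in\mathcal P_q\setminus\mathcal T_n$. Write $|\mathbf u_k|$ for their number. Node $k$ decodes them from $(\Pi,Z'_k)$, and $(Y_{\mathcal S},Z'_k,\mathbf u_k)$ is equivalent to $Y_{\mathcal S\setminus\{k\}}$. Therefore
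$$\begin{aligned}I(\Pi;\mathbf v\mid Y_{\mathcal S},Z'_k)&=H(\mathbf u_k\mid Y_{\mathcal S},Z'_k)+F(\mathcal S\setminus\{k\})\\&\ge V\,\mathbb E|\mathbf u_k|-\Delta_0+F(\mathcal S\setminus\{k\}).\end{aligned} \tag{8}$$
For the inequality, expand $H(\mathbf v\mid\mathcal M')$ over three groups of IVs: those in $(Y_{\mathcal S},Z'_k)$, those in $\mathbf u_k$, and the rest. Bound the first and third terms by their expected lengths.

Combining (6)–(8) gives
$$(s-1)F(\mathcal S)\ge\sum_{k\in\mathcal S}\big(V\,\mathbb E|\mathbf u_k|+F(\mathcal S\setminus\{k\})\big)-sKN. \tag{9}$$

*3) Induction.* Give weight $Vd/(c-1)$ to an IV that has a cluster of size $c$ and has $d=|\mathcal P_q\setminus\mathcal T_n|\ge1$. Give weight zero to all other IVs. Let $\Lambda(\mathcal S)$ be the expected total weight of the IVs whose cluster is contained in $\mathcal S$. The identity $d+(s-c)\frac d{c-1}=(s-1)\frac d{c-1}$ shows that
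$$\sum_{k\in\mathcal S}\big(V\,\mathbb E|\mathbf u_k|+\Lambda(\mathcal S\setminus\{k\})\big)=(s-1)\Lambda(\mathcal S).$$

We show by induction that $F(\mathcal S)\ge\Lambda(\mathcal S)-s(s-1)KN$. For $s=1$ this holds because $\Lambda(\mathcal S)=0$. For $s\ge2$ it follows from (9), because $s(s-2)+\frac s{s-1}\le s(s-1)$. Finally,
$$NC\ge H(\Pi)\ge F([K])\ge\Lambda([K])-K^3N,$$
which is (b). ∎

## VI. Partial-Disclosure Coded Transmission (Proof of Theorem 2)

In this section, $O(\cdot)$ refers to $N\to\infty$. Its constants may depend on $K$, but not on $V$.

### A. Transmission Strategy of PDCT

*1) Marking.* Split the files into $K!$ equal batches, one for each ordering of the nodes. Within a batch, the nodes speak once each in that order. At the turn of Node $k$, let $\mathcal O$ be the set of files in the batch that have fewer than $g$ marks.

Node $k$ draws $u\sim\mathrm{Bin}(|\mathcal O\cap\mathcal M_k|,\theta)$ and announces it. The public randomness supplies a fresh list of independent uniform $u$-subsets of $\mathcal O$. Node $k$ announces the index $J$ of the first subset contained in $\mathcal M_k$, and thereby *marks* the files of that subset.

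This subset is uniform among the $u$-subsets of $\mathcal O\cap\mathcal M_k$. So each stored file in $\mathcal O$ is marked independently with probability $\theta$. Consequently different files evolve independently, and a file ends with fewer than $g$ marks with probability $\beta$. We call such a file *leftover*.

*2) Leftover files.* Nodes $1,\dots,K$ in turn claim all unclaimed leftover files that they store. A node announces the size of its set and the index of the set among the subsets of that size. It then broadcasts all $b$ bits of each claimed file. After this step every node knows $\mathcal U$.

*3) Encoding.* For each set $\mathcal G$ of $g$ nodes, let $\mathcal B_{\mathcal G}$ be the set of files marked by exactly these nodes. For $k\notin\mathcal G$, arrange the IVs of these files for the functions in $\mathcal W_k$ as a binary matrix $\mathbf U_{k,\mathcal G}$. It has one row per file and $b/K$ columns. Node $k$ lacks $y_{k,\mathcal G}=|\mathcal B_{\mathcal G}\setminus\mathcal M_k|$ of the rows.

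Take a public uniformly random binary matrix $\boldsymbol\Gamma_{k,\mathcal G}$ with infinitely many rows and with columns indexed by $\mathcal B_{\mathcal G}$. Node $k$ announces the least number $\ell_{k,\mathcal G}$ of initial rows that have rank $y_{k,\mathcal G}$ on the columns of its missing files. When the rank is short by $i$, a new row raises it with probability $1-2^{-i}$. Hence $\ell_{k,\mathcal G}\ge y_{k,\mathcal G}$ and
$$\mathbb E[\ell_{k,\mathcal G}-y_{k,\mathcal G}]\le\sum_{i\ge1}\frac1{2^i-1}<2. \tag{10}$$

For each set $\mathcal S$ of $g+1$ nodes, let $\ell_{\mathcal S}$ be $\max_{k\in\mathcal S}\ell_{k,\mathcal S\setminus\{k\}}$, rounded up to a multiple of $g$. For $k\in\mathcal S$, split the first $\ell_{\mathcal S}$ rows of $\boldsymbol\Gamma_{k,\mathcal S\setminus\{k\}}\mathbf U_{k,\mathcal S\setminus\{k\}}$ into $g$ equal segments $X_{k,j}$, indexed by $j\in\mathcal S\setminus\{k\}$. Node $j\in\mathcal S$ broadcasts
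$$\bigoplus_{k\in\mathcal S\setminus\{j\}}X_{k,j}.$$
It can compute this message because it has marked, and so stores, every file involved.

*4) Decoding.* Node $k\in\mathcal S$ can compute $X_{k',j}$ for every $k'\ne k$. It therefore obtains all its own segments. It subtracts the contribution of its stored files and solves a system of full column rank. Decoding is correct with probability one.

### B. Overall Cost

*1) Control bits.* Condition on the history before one turn of the marking step. Let $\mathbf A$ and $\mathbf B$ be the indicator vectors of the files in $\mathcal O$ that the speaker stores and marks. Given $\mathbf A$ and $u$, the index $J$ is geometric with mean $\binom{|\mathcal O|}u\big/\binom{|\mathcal O\cap\mathcal M_k|}u$. By Jensen's inequality, and because $u$ is a function of $\mathbf B$,
$$\mathbb E\log J\le H(\mathbf B\mid u)-H(\mathbf B\mid\mathbf A,u)\le I(\mathbf A;\mathbf B)=|\mathcal O|\big(h(\theta p)-p\,h(\theta)\big).$$
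The inequalities $x(1-x)\le-(1-x)\ln(1-x)\le x$ give
$$h(\theta p)-p\,h(\theta)\le\theta p\log(e^\theta/p).$$

The expected number of marks in this turn is $\theta p|\mathcal O|$, and there are at most $gN$ marks altogether. The Elias code [20] describes $J$ in at most $\log J+2\log(1+\log J)+1$ bits. So marking takes at most $gN\log(e^\theta/p)+O(\log N)$ bits in expectation.

The claims describe a partition of the leftover files into $K+1$ classes. They take at most $\beta N\log(K+1)+O(\log N)$ bits in expectation. The numbers $\ell_{k,\mathcal G}$ take $O(\log N)$ bits. The control bits thus total at most $ND_g+O(\log N)$. All other bits are functions of these, $\mathbf v$ and $R$. Hence $D\le D_g+o(1)$.

*2) Data bits.* The leftover files take at most $\beta bN$ bits in expectation. Each $y_{k,\mathcal G}$ is a sum of $N$ independent indicators. All these variables have the same mean $\bar y$, since every ordering of the nodes is used equally often. By (10),
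$$\mathbb E\ell_{\mathcal S}\le\bar y+O(\sqrt N).$$
Also
$$\binom K{g+1}(g+1)\bar y=\mathbb E\sum_{k,\mathcal G}y_{k,\mathcal G}\le K(1-p)N.$$
The expected number of coded bits is therefore
$$\sum_{\mathcal S}\frac{g+1}{g}\cdot\frac bK\,\mathbb E\ell_{\mathcal S}\le b\Big(\frac{(1-p)N}{g}+O(\sqrt N)\Big).$$
Adding the control and data bits proves Theorem 2. ∎

## VII. Discussions and Future Works

*1) Remaining gaps.* For fixed $p$, we have not determined the leading constants in Theorems 3(b) and 4(b). Theorem 1 covers heterogeneous systems and functions that are reduced at several nodes, but we give a matching scheme only for uniform systems.

*2) Number of files.* The converses hold for every $N$. PDCT needs $N$ to be very large compared with $K$. We do not know the optimal cost when $N$ is polynomial in $K$.

*3) Scope of the model.* The results concern independent placements. They do not apply to a placement that is generated from short seeds or announced once and reused over many jobs. Leakage is measured against an observer who knows the data, and an observer without that knowledge may learn less.

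## VIII. Conclusion

We studied coded distributed computing in which each node initially knows only its own files. The virtual placement converts a limit on disclosure into a lower bound on communication. For uniform systems with $p\to0$ and $r\to\infty$, this bound shows that announcing a limited number of holders per file is asymptotically optimal, both for disclosure and for total communication. For fixed $p$ and $b=o(K^2)$, the same scheme is asymptotically within a factor $2/\sqrt\pi$ of the minimum total communication.

## Appendix A. Evaluation of Theorem 1 for Uniform Systems

Define
$$\mu(x)=\log\frac{x(1-p)}{p(1-x)},\qquad\kappa=\Big(\int_p^1\sqrt{\mu(x)}\,dx\Big)^2.$$
The function $\mu$ is the derivative of $\mathrm{kl}(x\|p)$. It is nonnegative and increasing on $[p,1)$, and $\int_p^1\mu=\lambda$.

Let $G(x)=\mathbb E[t\mid\xi=x]=\sum_k\Pr(a_k>x)$. Since $\mathrm{kl}(a\|p)\ge\int_p^1\mu(x)\mathbb 1(a>x)\,dx$, condition (2) implies
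$$\mathbb Et=r,\qquad\int_p^1\mu(x)G(x)\,dx\le D. \tag{11}$$

**Lemma 2.** Put $\delta=\min\{2p(1-p),\sqrt{D/K}\}$. In a uniform system, every $\varepsilon$-assisted protocol satisfies, for all $\sigma\ge1$,
$$C\ge D+b\Big(\max\Big\{\frac\kappa{D+\sigma\lambda},\frac1{r+\sigma}\Big\}-\frac1K-\frac{h(\delta)+\varepsilon}{\sigma}\Big). \tag{12}$$

*Proof.* Exactly $Q(K-t)/K$ functions have $d_q=1$, and the others have $d_q=0$. The second term in Theorem 1(a) is therefore
$$b\,\mathbb E\frac{K-t}{K(t+\sigma)}\ge b\Big(\mathbb E\frac1{t+\sigma}-\frac1K\Big).$$
Jensen's inequality gives $\mathbb E\frac1{t+\sigma}\ge\frac1{r+\sigma}$. Applying it conditionally on $\xi$, and then using Cauchy–Schwarz and (11), gives
$$\mathbb E\frac1{t+\sigma}\ge\int_p^1\frac{dx}{G(x)+\sigma}\ge\frac{\kappa}{\int_p^1\mu(x)(G(x)+\sigma)\,dx}\ge\frac\kappa{D+\sigma\lambda}.$$

The average of $\mathbb E|a_k-p|$ over $k$ is at most $2p(1-p)\le1/2$, because $a_k\in[0,1]$ has mean $p$. It is at most $\sqrt{D/K}$ by Pinsker's inequality and (2). By concavity of $h$ and $K\le b$, the subtracted term in Theorem 1(a) is at most $b(h(\delta)+\varepsilon)/\sigma$. ∎

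**Lemma 3.** For all $p\in(0,1)$, we have $\kappa\ge\frac\pi4(1-p)\lambda$. As $p\to0$, we have $\kappa\ge(1-o(1))\lambda$.

*Proof.* For small $p$, let $\eta=1/\lambda>p$. Then
$$\mu(\eta)\ge\log(\eta/p)=\lambda-\log\lambda. \tag{13}$$
The second claim follows from $\kappa\ge(1-\eta)^2\mu(\eta)$.

For the first claim, substitute $x=1-(1-p)e^{-y}$. Let $Y$ be exponential with mean one, and put
$$f(y)=\frac{1-p}{\lambda}\log\frac{e^y-1+p}{p}.$$
Then $\mathbb Ef(Y)=1$ and $\kappa=(1-p)\lambda\big(\mathbb E\sqrt{f(Y)}\big)^2$.

The function $f$ is increasing and strictly concave, with $f(0)=0$. Since $\mathbb E[f(Y)-Y]=0$, there is $y_0>0$ such that $y\le f(y)\le y_0$ for $y\le y_0$, and $y_0\le f(y)\le y$ for $y\ge y_0$. In both cases, for $y>0$,
$$\sqrt{f(y)}-\sqrt y=\frac{f(y)-y}{\sqrt{f(y)}+\sqrt y}\ge\frac{f(y)-y}{2\sqrt{y_0}}.$$
Taking expectations gives $\mathbb E\sqrt{f(Y)}\ge\mathbb E\sqrt Y=\sqrt\pi/2$. ∎

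## Appendix B. Proof of Theorem 3

### A. Part (a)

Extend $\psi$ linearly to $[0,1]$ by $\psi(0)=3/2$. It is convex and decreasing. For $x\ge1$ we have $\psi(x)\ge1/x$, and $x|\psi'(x)|\le2\psi(x)$ wherever the derivative exists. Hence
$$\psi(cx)\ge c^{-2}\psi(x)\qquad(c\ge1,\ x\ge1). \tag{14}$$

*Converse.* Theorem 1(b) gives
$$L\ge\mathbb E\psi(t)-\frac32e^{-r}-\frac1K-\frac{K^3}b. \tag{15}$$
By Jensen's inequality, $\mathbb E\psi(t)\ge\psi(r)$.

Suppose $D\le\gamma\lambda$, and let $\eta=1/\lambda$. By (11) and (13),
$$\mathbb E[t\mid\xi>\eta]\le\frac{D}{(1-\eta)\mu(\eta)}\le(1+o(1))\gamma.$$
Jensen's inequality on the event $\{\xi>\eta\}$, together with (14), gives $\mathbb E\psi(t)\ge(1-o(1))\psi(\gamma)$. The last term of (15) vanishes as $V\to\infty$. The terms $e^{-r}$ and $1/K$ are $o(1/r)$, while $\psi(\min\{\gamma,r\})\ge1/r$. This proves the lower bound.

For the final assertion, note that $\mathbb E\max_ka_k=\Pr(t\ge1)=1-\varepsilon_0$. By (2) and convexity,
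$$D\ge\mathbb E\,\mathrm{kl}\big(\max_ka_k\,\big\|\,p\big)\ge\mathrm{kl}(1-\varepsilon_0\|p)\ge(1-\varepsilon_0)\lambda-1=(1-o(1))\lambda.$$

*Achievability.* Fix $\zeta>0$ small enough that $x=(1-\zeta)\min\{\gamma,r\}\ge1$ for large $K$. Use PDCT with $\theta=1$ on two groups of files, with $g=\lfloor x\rfloor$ and $g=\lceil x\rceil$. Choose their sizes so that the average of $g$ tends to $x$ as $N\to\infty$.

The Chernoff bound gives $\beta\le e^{-\zeta^2r/2}=o(1/r)$ in both groups. Since $\log(K+1)\le\lambda+\log r+1$, the control bits per file are at most
$$x(\lambda+\log e)+o(\lambda),$$
which is less than $\gamma\lambda$ for large $K$. As $V\to\infty$, the load is at most $\psi(x)+o(1/r)$. Apply (14) and let $\zeta\to0$. ∎

### B. Part (b)

The bracket in (12) is decreasing in the disclosure, so we may evaluate it at the budget $D$. Fix $\zeta>0$ and take $\sigma=\zeta D$. Then $\delta\to0$, $\varepsilon_0\to0$ and $1/K=o(1/D)$. Hence
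$$L^*(D)\ge\frac1D\Big(\frac{\kappa}{1+\zeta\lambda}-o(1)\Big).$$
Let $\zeta\to0$ and apply Lemma 3.

For the upper bound, fix $\theta$ and take $g=\lfloor(D-1)/\log(e^\theta/p)\rfloor$ in Theorem 2. Since $g=o(K)$, the probability $\beta$ is exponentially small in $K$. So $D_g<D$ for large $K$, and
$$L_g=(1+o(1))\frac{(1-p)\log(e^\theta/p)}{D}.$$
Let $\theta\to0$. ∎

## Appendix C. Proof of Theorem 4

We prove the lower bounds for $\varepsilon$-assisted protocols with $\varepsilon\to0$. These include ordinary protocols, since $\varepsilon_0\le e^{-r}\to0$.

### A. Part (a)

The minimum defining $\Phi$ is attained at $x^*=\min\{r,\sqrt{b/\lambda}\}$. Since $b\ge K$, and $\lambda\le\log K$ for large $K$, we have $x^*\to\infty$. Fix $\zeta\in(0,1)$.

*Converse.* In (12), take $\sigma=\zeta x^*$ and put $x=D/\lambda+\sigma$. By Lemma 3 and $\sigma\le\zeta r$, the maximum in (12) is at least
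$$\frac1{(1+\zeta)\min\{x,r\}}$$
for large $K$. Also $D=x\lambda-\zeta x^*\lambda\ge x\lambda-\zeta\Phi$. The error terms satisfy
$$\frac bK=\frac{pb}{r}\le p\Phi,\qquad\frac{b(h(\delta)+\varepsilon)}\sigma\le\frac{h(\delta)+\varepsilon}{\zeta}\,\Phi.$$
Both are $o(\Phi)$, because $\delta\le2p\to0$. Since $x\lambda+b/\min\{x,r\}\ge\Phi$, we obtain
$$C\ge\Big(\frac1{1+\zeta}-\zeta-o(1)\Big)\Phi.$$

*Achievability.* Take $\theta=1$ and $g=\lfloor(1-\zeta)x^*\rfloor$ in Theorem 2. Then $\beta\le e^{-\zeta^2r/2}$, so $\beta b=o(b/r)=o(\Phi)$. Using $\log(K+1)\le b$, we get
$$C^*\le g(\lambda+\log e)+\frac bg+2\beta b\le\frac{1+o(1)}{1-\zeta}\,\Phi.$$
Let $\zeta\to0$ in both bounds. ∎

### B. Part (b)

For the lower bound we may assume $C\le3\sqrt{b\lambda}$. Then $D\le C=o(K)$, so $\delta\to0$. Fix $\zeta>0$ and take $\sigma=\zeta\sqrt b$ in (12). The inequality of arithmetic and geometric means gives
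$$D+\frac{b\kappa}{D+\sigma\lambda}\ge2\sqrt{b\kappa}-\zeta\lambda\sqrt b.$$
Both error terms in (12) are $o(\sqrt b)$. Let $\zeta\to0$ and apply Lemma 3.

For the upper bound, fix $\theta$ and take $g=\big\lceil\sqrt{(1-p)b/\lambda}\,\big\rceil=o(K)$. Then $\beta$ is exponentially small in $K$, and Theorem 2 gives
$$C^*\le2\sqrt{(1-p)\lambda b}+g\theta\log e+O(1).$$
Let $\theta\to0$. ∎
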